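# Conditioning on the Reset: A Simple Convergence Proof for SEPARATE Gradient Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

SEPARATE (Zhao, Xie, Fang and Lin, ICLR 2025) compresses gradients by a shared Gaussian projection and feeds back a periodically reset error. Its main result is that SGD and Adam-type optimizers reach an $\epsilon$-stationary point within order $d^{1/2}\epsilon^{-4}$ and $d\epsilon^{-4}$ iterations, respectively. We give a short, self-contained proof of both rates from one observation: given the state at the last reset, the stored error has mean zero. The proof uses no auxiliary trajectory or auxiliary potential, and it drops three of the original hypotheses. Our constant contains an explicit factor $\kappa^2$, which depends on the compression ratio, the feedback weight and the reset period. This factor is missing from the original proof because of an invalid step. We show by example that without it the bounds, read as uniform in $d$, are false.

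## 1 Introduction

Data-parallel training exchanges a gradient in $\mathbb R^d$ at every step. SEPARATE [1] replaces it by $m$ inner products with shared Gaussian vectors. A moving average of the compression errors, with weight $\beta$, is added to later gradients and is erased every $T$ steps. The main result of [1] is a non-convex convergence guarantee in two parts: Theorem 5.5 for SGD and Theorem 5.7 for Adam-type optimizers.

The proof in [1], the only one we know, compares the iterates with an auxiliary trajectory driven by uncompressed gradients. For Adam-type methods it also needs a second momentum sequence, a coordinate-wise summation by parts and a potential function. It has a gap as well. Equation (27) of [1] sets the expected *norm* of the compression error to zero because the error has mean zero, and both theorems depend on that step.

The original proof never uses the reset. Ours is built on it:

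**Given the state at the last reset, the reconstructed gradient is unbiased. SEPARATE is therefore a stochastic gradient method whose noise is correlated only within blocks of $T$ steps.**

**Contribution.** We prove both theorems from one Gaussian identity and one lemma on the error, working only with the actual iterates. The result covers every $d$, $m$, $\beta$ and $T$, with the step sizes and iteration counts of [1]. We do not need bounded gradients, a slowly varying preconditioner, or the restriction $m\le\operatorname{tr}(\mathbf A)/L$.

The statements in [1] do not specify the constant in $\mathcal O(\epsilon^2)$. Ours is $C\kappa^2$, where $C$ has no explicit dependence on $d$ and

$$\kappa=(1+\beta\sqrt\omega)^{T-1},\qquad \omega=\frac{d+1}{m}.\tag{1}$$

At a fixed compression ratio, $\kappa$ is bounded independently of $d$. One could read [1] as also claiming a constant independent of $d$ when $m$ and $\beta>0$ are fixed. We do not prove that reading: Section 5 shows that it is false for every $T\ge2$.

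## 2 Related Work

**Random Projection.** The compressor comes from CORE [2]. Its second moment (Lemma 3.1) is known from [2] and from Flynn et al. [3], both of which analyze it without error feedback.

**Error Feedback.** The usual analysis introduces a corrected sequence of iterates [4, 5]. The moving average with periodic reset appears in LoCo [6]. Wu et al. [7, Lemma 2] bound the error of an unbiased quantizer with feedback by a geometric sum, assuming gradients with bounded second moment. Lemma 3.2(b) is a variant of their estimate without that assumption.

**Descent Arguments.** Conditioning on an earlier iterate is a standard way to handle dependent noise, used for example by Duchi et al. [8]. We combine it with the SGD argument of Ghadimi and Lan [9], the descent inequality for Adam-type updates of Guo et al. [10], and the unrolling of the momentum error used by Cutkosky and Mehta [11]. Our contribution is to see that the reset makes these tools sufficient, and to identify the necessary dependence on $\kappa$. Each tool is proved below in the form we use.

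## 3 SEPARATE Between Two Resets

We follow Algorithm 1 of [1], with $\beta\in[0,1]$ and integers $m,T\ge1$. Let $\mathbf g^k$ and $\mathbf e^k$ be the stochastic gradient and the stored error, averaged over the $N$ nodes. Let $\mathbf P_k=\frac1m\sum_{i=1}^m\boldsymbol\xi_i\boldsymbol\xi_i^\top$, where the independent vectors $\boldsymbol\xi_i\sim N(0,\mathbf I_d)$ are drawn afresh after $\mathbf g^k$. The algorithm is linear in the local variables, so averaging gives

$$
\begin{gathered}
\mathbf h^k=\mathbf g^k+\mathbf e^k,\qquad \boldsymbol\delta^k=(\mathbf P_k-\mathbf I)\mathbf h^k,\qquad \tilde{\mathbf h}^k=\mathbf h^k+\boldsymbol\delta^k,\\
\mathbf e^{k+1}=\begin{cases}\mathbf 0&\text{if }T\mid k,\\(1-\beta)\mathbf e^k-\beta\boldsymbol\delta^k&\text{otherwise,}\end{cases}\qquad\|\mathbf e^0\|\le c_1.
\end{gathered}\tag{2}
$$

The optimizer receives $\tilde{\mathbf h}^k$ and updates the weights $\boldsymbol\theta^k$ of the objective $f$. Write $\nabla^k=\nabla f(\boldsymbol\theta^k)$ for the true gradient and $\mathbf n^k=\tilde{\mathbf h}^k-\nabla^k$ for the total noise. Let $\mathbb E_k$ denote expectation given everything before step $k$.

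### 3.1 The Projection

**Lemma 3.1.** *We have $\mathbb E\mathbf P_k=\mathbf I$. For a fixed vector $\mathbf x$ and a symmetric $\mathbf B\succeq0$, with $\|\mathbf x\|_{\mathbf B}^2=\mathbf x^\top\mathbf B\mathbf x$,*

$$\mathbb E\|(\mathbf P_k-\mathbf I)\mathbf x\|_{\mathbf B}^2=\frac{\operatorname{tr}(\mathbf B)\|\mathbf x\|^2+\|\mathbf x\|_{\mathbf B}^2}{m}\le\frac{2\operatorname{tr}(\mathbf B)}m\|\mathbf x\|^2.\tag{3}$$

*In particular, $\mathbb E\|(\mathbf P_k-\mathbf I)\mathbf x\|^2=\omega\|\mathbf x\|^2$.*

### 3.2 The Error Feedback

The resets divide the steps $k\ge1$ into *blocks* $\{1,\dots,T\},\{T+1,\dots,2T\},\dots$, and the error is zero at the start of each block. Fix a horizon $K\ge1$. We measure sequences of random vectors by

$$[\![\mathbf x]\!]=\Big(\frac1K\sum_{k=0}^{K-1}\mathbb E\|\mathbf x^k\|^2\Big)^{1/2},\qquad\text{and put}\qquad H=[\![\mathbf g]\!]+[\![\mathbf e]\!].$$

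**Lemma 3.2.** *Let the stochastic gradients be square integrable and unbiased, with variance at most $\sigma^2$ (Assumption 4.2).*

*(a) If $k$ lies in the block starting at $s$, then $\mathbb E_s\mathbf e^k=\mathbb E_s\mathbf n^k=\mathbf 0$.*

*(b) Both $[\![\tilde{\mathbf h}]\!]$ and $[\![\mathbf n]\!]$ are at most $(1+\sqrt\omega)H$. Moreover, for $0\le t\le1/(4\kappa^2)$,*

$$tH^2\le\frac12[\![\nabla]\!]^2+2t\kappa^2\sigma^2+\frac{c_1^2}{2K}.\tag{4}$$

Both lemmas are proved in Appendix B.

## 4 Convergence Guarantee

Let $f(\boldsymbol\theta)=\mathbb E_\zeta F(\boldsymbol\theta,\zeta)$ and $\Delta=f(\boldsymbol\theta^0)-\inf f<\infty$. The two optimizers are

$$\textbf{SGD: }\ \boldsymbol\theta^{k+1}=\boldsymbol\theta^k-\eta\tilde{\mathbf h}^k,\qquad
\textbf{Adam-type: }\begin{cases}\mathbf m^k=(1-\beta_1)\mathbf m^{k-1}+\beta_1\tilde{\mathbf h}^k\quad(k\ge1),\\ \boldsymbol\theta^{k+1}=\boldsymbol\theta^k-\eta\,v(\tilde{\mathbf h}^0,\dots,\tilde{\mathbf h}^k)\circ\mathbf m^k.\end{cases}$$

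Here $\beta_1\in(0,1)$ and $\circ$ is the entrywise product. The vector $\mathbf m^0$ may be chosen in any way during step $0$, provided $D^2=\mathbb E\|\mathbf m^0-\nabla^0\|^2$ is finite.

**Assumption 4.1** (Smoothness). *$\nabla f$ is $L$-Lipschitz.*

**Assumption 4.2** (Stochastic gradients). *$\mathbb E_k\mathbf g^k=\nabla^k$ and $\mathbb E\|\mathbf g^k-\nabla^k\|^2\le\sigma^2$ for all $k$.*

**Assumption 4.3** (Hessian domination). *$\nabla^2f\preceq\mathbf A$ everywhere, for a symmetric $\mathbf A\succeq0$.*

Appendix A matches these with the hypotheses of [1]. Below, $C\ge1$ depends only on $L,\Delta,\sigma,c_1,T$, on the constants in $\Theta$ and $\Omega$, and on $\operatorname{tr}(\mathbf A)/m$ for SGD or $c_l,c_u,D$ for Adam-type methods.

**Theorem 4.4** (SGD; Theorem 5.5 of [1] with explicit constants). *Under Assumptions 4.1–4.3, put $\Lambda=\operatorname{tr}(\mathbf A)/m+LT(1+\sqrt\omega)$. If $0<\eta\le1/(4\Lambda\kappa^2)$, then for every $K\ge1$,*

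$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\boldsymbol\theta^k)\|^2\le\frac{2\Delta}{\eta K}+4\eta\Lambda\kappa^2\sigma^2+\frac{c_1^2+2c_1\sqrt{2L\Delta}}{K}.\tag{5}$$

*In particular, for $\eta=\Theta(d^{-1/2}\epsilon^2)$ and $K=\Omega(d^{1/2}\epsilon^{-4})$, the left side is at most $C\kappa^2\epsilon^2$ whenever $\epsilon\le1/(C\kappa)$.*

**Remark 4.5.** For $\beta>0$, (5) also holds with $\Lambda=\operatorname{tr}(\mathbf A)/m+L(T+1/\beta)$; see Appendix C.1. For fixed $\beta$ and $T$, the step size $\eta=\epsilon^2/(4\Lambda\kappa^2)$ then gives $\mathcal O(\epsilon^2)$ within $\mathcal O(\kappa^2\epsilon^{-4})$ iterations.

**Theorem 4.6** (Adam-type; Theorem 5.7 of [1] with explicit constants). *Under Assumptions 4.1 and 4.2, let every entry of $v(\cdot)$ lie in $[c_l,c_u]$ with $c_l>0$, and let*

$$0<\eta\le\min\Big\{\frac{c_l}{2Lc_u^2},\ \frac{\beta_1c_l^{1/2}}{5c_u^{3/2}(1-\beta_1)L}\Big\}.\tag{6}$$

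*Put $\gamma=c_u/c_l$ and $\Lambda'=3\gamma T(1+\sqrt\omega)^2$. If $\beta_1\le1/(4\Lambda'\kappa^2)$, then for every $K\ge1$,*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\Big[\|\nabla f(\boldsymbol\theta^k)\|^2+\frac14\|\mathbf m^k\|^2\Big]\le\frac{4\Delta}{c_l\eta K}+\frac{6\gamma D^2}{\beta_1K}+4\beta_1\Lambda'\kappa^2\sigma^2+\frac{c_1^2}K.\tag{7}$$

*In particular, for $\eta,\beta_1=\Theta(d^{-1}\epsilon^2)$ satisfying (6) and $K=\Omega(d\epsilon^{-4})$, the left side is at most $C\kappa^2\epsilon^2$ whenever $\epsilon\le1/(C\kappa)$.*

**Remark 4.7.** For fixed $T$, the factor $\kappa$ is bounded uniformly in $d$ if the compression ratio $d/m$ is bounded. For arbitrary $m$, we have $\kappa<3$ if $T=1$ or $\beta\le1/(T\sqrt\omega)$. For the long reset periods and large $\beta$ in the experiments of [1], $\kappa$ is too large for the bounds to be numerically useful.

Both theorems are proved in Appendix C.

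## 5 Necessity of the Factor $\kappa^2$

This section is not needed for the convergence proof. Let $d\ge2$, $N=m=1$, $\beta\in(0,1]$, and

$$F(\boldsymbol\theta,\zeta)=1-\cos\theta_1+\zeta\theta_2,\qquad\boldsymbol\theta^0=(\pi/2,0,\dots,0),\qquad\mathbf e^0=\mathbf 0,\tag{8}$$

where $\zeta$ is a uniform random sign. Here $L=\sigma=\Delta=\|\mathbf g^k\|_\infty=1$ and $\mathbf A=\operatorname{diag}(1,0,\dots,0)$, so $m=\operatorname{tr}(\mathbf A)/L$. For the Adam-type method take $v\equiv\mathbf 1$ and $\mathbf m^0=\mathbf g^0$. All assumptions of [1] on the problem and the preconditioner then hold with constants independent of $d$.

Put $R=(\beta^2d)^{T-1}$. For fixed $\beta$ and $T$, we have $R/\kappa^2\to1$ as $d\to\infty$.

**Proposition 5.1.** *Consider problem (8).*

*(a) There is $\eta_0=\eta_0(d,\beta,T)>0$ such that SGD with $0<\eta\le\eta_0$ satisfies, for every $K\ge1$,*

$$[\![\nabla]\!]^2\ge\frac{\eta R}{13T}+\min\Big\{\frac18,\frac1{48\eta K}\Big\}.$$

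*(b) The Adam-type method with $\beta_1\le1/(4T)$ satisfies $\mathbb E\|\mathbf m^k\|^2\ge\beta_1dR/(16T)$ for every $k\ge1/(4\beta_1)$.*

The proof is in Appendix D.

**Remark 5.2.** By (a), reaching $[\![\nabla]\!]^2\le\epsilon^2<1/8$ with any $\eta\le\eta_0$ requires

$$K\ge\frac{(\beta^2d)^{T-1}}{624\,T\,\epsilon^4}.$$

This matches Remark 4.5 in both $d$ and $\epsilon$. The step sizes of [1] fall below $\eta_0$ as $\epsilon\to0$, so order $d^{1/2}\epsilon^{-4}$ iterations cannot suffice uniformly in $d$ when $T\ge2$. Similarly, take $\beta_1=\Theta(d^{-1}\epsilon^2)$ and $K=\Omega(d\epsilon^{-4})$. By (b), the left side of (7) is $\Omega(R\epsilon^2/T)$ for small $\epsilon$, which matches the factor $\kappa^2$ in Theorem 4.6.

## 6 Conclusion

The reset makes the noise of SEPARATE conditionally centered within each block and uncorrelated between blocks. Both convergence rates then follow from ordinary descent arguments. Within a block the feedback can amplify the noise geometrically, and the resulting factor cannot be omitted from a worst-case bound.

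## A Discussion

**Reading the Hypotheses.** We read three conditions of [1] as its proofs use them.

- Assumption 5.2 is printed with $f$ in place of $\nabla f$; see its use in equation (45) there.
- The bounds on $v$ are entrywise, as in equation (31) there.
- The orders prescribed for $\eta$ and $\beta_1$ are exact orders, since an arbitrarily small step makes no progress in a given number of iterations. Smaller values are covered by (5) and (7).

Theorem 5.5 of [1] sums up to $K$ instead of $K-1$. Applying (5) with $K+1$ covers this at the cost of a factor of at most $2$.

**Several Nodes.** If Assumption 4.2 holds on each node, it holds for the average by convexity. If the nodes sample independently, $\sigma^2$ improves to $\sigma^2/N$ throughout.

**Initial Momentum.** The choice $\mathbf m^0=\mathbf g^0$ gives $D\le\sigma$, in line with equation (61) of [1]. Starting from zero momentum gives $\mathbf m^0=\beta_1\tilde{\mathbf h}^0$. Then $D\le2\sqrt{2L\Delta}+\sigma+c_1$, by Lemma 3.1 and $\beta_1(1+\sqrt\omega)\le1$.

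**Standard Facts.** Assumption 4.1 gives $f(\mathbf x+\mathbf u)\le f(\mathbf x)+\langle\nabla f(\mathbf x),\mathbf u\rangle+\frac L2\|\mathbf u\|^2$, and hence $\|\nabla^0\|^2\le2L\Delta$. By induction on $k$, all vectors in the algorithm are square integrable. Every term we absorb into a left side is therefore finite.

## B Properties of the Projection and the Error

*Proof of Lemma 3.1.* Clearly $\mathbb E\boldsymbol\xi\boldsymbol\xi^\top=\mathbf I$. By rotation invariance we may take $\mathbf B$ diagonal. The $(i,j)$ entry of $\mathbb E[\boldsymbol\xi\boldsymbol\xi^\top\mathbf B\boldsymbol\xi\boldsymbol\xi^\top]$ is $\sum_lB_{ll}\,\mathbb E[\xi_i\xi_j\xi_l^2]$, so this matrix equals $\operatorname{tr}(\mathbf B)\mathbf I+2\mathbf B$. Subtracting $\mathbf B$ gives the identity for $m=1$, and averaging $m$ independent copies divides the variance by $m$. The inequality follows from $\mathbf B\preceq\operatorname{tr}(\mathbf B)\mathbf I$. ∎

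Write $\|\mathbf x\|_{L^2}=(\mathbb E\|\mathbf x\|^2)^{1/2}$. Delaying a sequence and padding it with zeros does not increase $[\![\cdot]\!]$. For weights $a_\ell\ge0$, the triangle inequality therefore gives

$$\|\mathbf x^k\|_{L^2}\le\sum_{\ell=0}^ka_\ell\|\mathbf y^{k-\ell}\|_{L^2}\ \text{ for all }k\quad\Longrightarrow\quad[\![\mathbf x]\!]\le\Big(\sum_\ell a_\ell\Big)[\![\mathbf y]\!].\tag{9}$$

*Proof of Lemma 3.2.* (a) Since $\mathbf e^s=\mathbf 0$, (2) makes $\mathbf e^k$ a deterministic linear combination of $\boldsymbol\delta^s,\dots,\boldsymbol\delta^{k-1}$. Also $\mathbf n^k=(\mathbf g^k-\nabla^k)+\mathbf e^k+\boldsymbol\delta^k$. For $j\ge s$, both $\boldsymbol\delta^j$ and $\mathbf g^j-\nabla^j$ have mean zero under $\mathbb E_s$.

(b) Lemma 3.1 gives $[\![\boldsymbol\delta]\!]=\sqrt\omega\,[\![\mathbf h]\!]\le\sqrt\omega H$. Unbiasedness gives $[\![\mathbf g]\!]^2=[\![\nabla]\!]^2+[\![\mathbf g-\nabla]\!]^2$, so $[\![\mathbf g-\nabla]\!]\le[\![\mathbf g]\!]$. The first claim follows by the triangle inequality.

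Put $q=1+\beta\sqrt\omega$. By (2) and Lemma 3.1,

$$\|\mathbf e^{k+1}\|_{L^2}\le q\|\mathbf e^k\|_{L^2}+(q-1)\|\mathbf g^k\|_{L^2}.$$

Unrolling to the start $s$ of the block gives $\|\mathbf e^k\|_{L^2}\le\sum_{\ell=1}^{k-s}(q-1)q^{\ell-1}\|\mathbf g^{k-\ell}\|_{L^2}$ for $k\ge1$. The weights with $\ell\le T-1$ sum to $\kappa-1$. Applying (9) and adding the contribution of $\mathbf e^0$, we get $H\le\kappa[\![\mathbf g]\!]+c_1/\sqrt K$. Hence

$$H^2\le2\kappa^2\big([\![\nabla]\!]^2+\sigma^2\big)+2c_1^2/K.$$

Multiplying by $t\le1/(4\kappa^2)\le1/4$ gives (4). ∎

## C Deferred Proofs in Section 4

### C.1 Proof of Theorem 4.4

Write $\boldsymbol\theta^{k+1}=(\boldsymbol\theta^k-\eta\mathbf h^k)-\eta\boldsymbol\delta^k$. Bound the first move by $L$-smoothness. The second move is centered given the first, so by Assumption 4.3 and (3) it raises $\mathbb Ef$ by at most $\eta^2\frac{\operatorname{tr}(\mathbf A)}{m}\mathbb E\|\mathbf h^k\|^2$. Thus

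$$\mathbb Ef(\boldsymbol\theta^{k+1})\le\mathbb Ef(\boldsymbol\theta^k)-\eta\,\mathbb E\|\nabla^k\|^2-\eta\,\mathbb E\langle\nabla^k,\mathbf e^k\rangle+\eta^2\Big(\frac L2+\frac{\operatorname{tr}(\mathbf A)}m\Big)\mathbb E\|\mathbf h^k\|^2.\tag{10}$$

For $k=0$, the inner product has absolute value at most $c_1\sqrt{2L\Delta}$. For $k$ in the block starting at $s$, Lemma 3.2(a) gives $\mathbb E\langle\nabla^s,\mathbf e^k\rangle=0$. Therefore

$$|\mathbb E\langle\nabla^k,\mathbf e^k\rangle|\le L\|\boldsymbol\theta^k-\boldsymbol\theta^s\|_{L^2}\|\mathbf e^k\|_{L^2}\le L\eta\sum_{\ell=1}^{k-s}\|\tilde{\mathbf h}^{k-\ell}\|_{L^2}\|\mathbf e^k\|_{L^2}.\tag{11}$$

By Cauchy–Schwarz, (9) and Lemma 3.2(b), the sum of (11) over $1\le k<K$ is at most $KL\eta(T-1)(1+\sqrt\omega)H^2$. Summing (10) and dividing by $\eta K$ now gives

$$[\![\nabla]\!]^2\le\frac\Delta{\eta K}+\frac{c_1\sqrt{2L\Delta}}K+\eta\Lambda H^2.$$

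Apply (4) with $t=\eta\Lambda$ to obtain (5). The last assertion of the theorem follows from $1+\sqrt\omega\le3\sqrt d$. ∎

*Proof of Remark 4.5.* If $T\nmid j$, then (2) gives $\tilde{\mathbf h}^j=\mathbf g^j+(\mathbf e^j-\mathbf e^{j+1})/\beta$. Hence $\boldsymbol\theta^k-\boldsymbol\theta^s=\eta\mathbf e^k/\beta-\eta\sum_{j=s}^{k-1}\mathbf g^j$. Using this in the middle expression of (11) replaces $(T-1)(1+\sqrt\omega)$ by $T-1+1/\beta$. ∎

### C.2 Proof of Theorem 4.6

Let $\mathbf r^k=\mathbf m^k-\nabla^k$ and $b=1-\beta_1$. In each coordinate, $-2\nabla^k_im^k_i=(r^k_i)^2-(\nabla^k_i)^2-(m^k_i)^2$. Smoothness therefore gives

$$f(\boldsymbol\theta^{k+1})\le f(\boldsymbol\theta^k)+\frac{\eta c_u}2\|\mathbf r^k\|^2-\frac{\eta c_l}2\big(\|\nabla^k\|^2+\|\mathbf m^k\|^2\big)+\frac{L\eta^2c_u^2}2\|\mathbf m^k\|^2.$$

By (6), the last coefficient is at most $\eta c_l/4$. Summing and taking expectations,

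$$[\![\nabla]\!]^2+\frac12[\![\mathbf m]\!]^2\le\frac{2\Delta}{c_l\eta K}+\gamma[\![\mathbf r]\!]^2.\tag{12}$$

For $k\ge1$ we have $\mathbf r^k=b\,\mathbf r^{k-1}+b(\nabla^{k-1}-\nabla^k)+\beta_1\mathbf n^k$. Hence

$$\mathbf r^k=b^k\mathbf r^0+\sum_{\ell=1}^kb^\ell\big(\nabla^{k-\ell}-\nabla^{k-\ell+1}\big)+\beta_1\sum_{j=1}^kb^{k-j}\mathbf n^j.$$

We bound $[\![\cdot]\!]^2$ for each of the three terms, using $\sum_{i\ge0}b^{2i}\le1/\beta_1$.

1. The first term contributes at most $D^2/(\beta_1K)$.

2. Since $\|\nabla^j-\nabla^{j+1}\|\le L\eta c_u\|\mathbf m^j\|$, (9) and (6) bound the second by $(bL\eta c_u/\beta_1)^2[\![\mathbf m]\!]^2\le[\![\mathbf m]\!]^2/(25\gamma)$.

3. By Lemma 3.2(a), noises in different blocks are orthogonal in $L^2$. Cauchy–Schwarz within each block gives
$$\mathbb E\Big\|\sum_{j=1}^kb^{k-j}\mathbf n^j\Big\|^2\le T\sum_{j=1}^kb^{2(k-j)}\,\mathbb E\|\mathbf n^j\|^2.$$
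So the third term contributes at most $\beta_1T[\![\mathbf n]\!]^2\le\beta_1T(1+\sqrt\omega)^2H^2$.

The quantity $[\![\mathbf r]\!]^2$ is at most three times the sum of these bounds. Since $3/25<1/4$, (12) becomes

$$[\![\nabla]\!]^2+\frac14[\![\mathbf m]\!]^2\le\frac{2\Delta}{c_l\eta K}+\frac{3\gamma D^2}{\beta_1K}+\beta_1\Lambda'H^2.$$

Apply (4) with $t=\beta_1\Lambda'$ to obtain (7). The last assertion of the theorem follows from $\Lambda'\le27\gamma Td$. ∎

## D Deferred Proof in Section 5

*Proof of Proposition 5.1.* Let $\mathbf x_\perp$ be $\mathbf x$ with its first coordinate set to zero. Fix a block $\{s,\dots,p\}$, where $p=s+T-1$. For $k$ in this block, Lemma 3.1 applied to the two coordinate projections gives

$$\mathbb E_s\|\boldsymbol\delta^k_\perp\|^2\ge d\,\mathbb E_s\|\mathbf h^k_\perp\|^2,\qquad\mathbb E_s(\delta^k_1)^2\ge\mathbb E_s\|\mathbf h^k_\perp\|^2.$$

For $s\le k<p$ we have $\mathbf h_\perp^{k+1}=(1-\beta)\mathbf e^k_\perp-\beta\boldsymbol\delta^k_\perp+\mathbf g^{k+1}_\perp$. These three terms are orthogonal under $\mathbb E_s$, because each of the last two is centered given everything drawn before it. Thus $\mathbb E_s\|\mathbf h_\perp^{k+1}\|^2\ge\beta^2d\,\mathbb E_s\|\mathbf h_\perp^k\|^2$. Since $\|\mathbf h^s_\perp\|=1$, for either optimizer

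$$\mathbb E_s(\delta_1^p)^2\ge R,\qquad\mathbb E_s\|\boldsymbol\delta^p_\perp\|^2\ge dR.\tag{13}$$

(a) In this part, $\mathcal O(\cdot)$ denotes deterministic bounds depending only on $d,\beta,T$. Put $x=\theta_1^s$ and $X=\sum_{k=s}^p\tilde h_1^k$, so that $\theta_1^{s+T}=x-\eta X$.

Since $\|\mathbf g^k\|\le\sqrt2$ and $\mathbf e^s=\mathbf 0$, each $\|\tilde{\mathbf h}^k\|$ in the block is bounded by a fixed polynomial in $\|\mathbf P_s\|,\dots,\|\mathbf P_p\|$. Hence $\mathbb E_s|X|^3=\mathcal O(1)$ and $\mathbb E_s(\theta_1^k-x)^2=\mathcal O(\eta^2)$. By Lemma 3.2(a),

$$\mathbb E_sX=\sum_{k=s}^p\mathbb E_s\sin\theta_1^k=T\sin x+\mathcal O(\eta).$$

Also $\mathbb E_sX^2\ge R$ by (13), because $X-\delta_1^p$ is determined before $\mathbf P_p$ is drawn. Taylor's formula gives

$$\sin^2(x-\eta X)\ge\sin^2x-\eta X\sin2x+\eta^2X^2(1-2\sin^2x)-\eta^3|X|^3.$$

Using $|\sin2x|\le2|\sin x|$, we obtain for small $\eta$

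$$
\begin{aligned}
\mathbb E_s\sin^2\theta_1^{s+T}&\ge(1-2T\eta)\sin^2x+\eta^2R-\mathcal O(\eta^2)|\sin x|-\mathcal O(\eta^3)\\
&\ge(1-3T\eta)\sin^2x+\tfrac12\eta^2R.
\end{aligned}
$$

The second line uses $\mathcal O(\eta^2)|\sin x|\le\eta\sin^2x+\mathcal O(\eta^3)$.

Let $y_j=\mathbb E\sin^2\theta_1^{jT+1}$. Since $y_0=1-\mathcal O(\eta^2)$, induction gives $y_j\ge\frac{\eta R}{6T}+\frac12(1-3T\eta)^j$ for small $\eta$. For $k$ in the block starting at $jT+1$, Bernoulli's inequality then gives, again for small $\eta$,

$$\mathbb E\|\nabla^k\|^2=\mathbb E\sin^2\theta_1^k\ge\frac{y_j}2-\mathcal O(\eta^2)\ge\frac{\eta R}{13T}+\frac14\max\{0,1-3\eta k\}.$$

The final bound also holds at $k=0$, where $\|\nabla^0\|=1$. At least $\min\{K,1/(6\eta)\}$ indices $0\le k<K$ satisfy $1-3\eta k\ge1/2$. Averaging over $k$ proves (a).

(b) By (2), $\mathbf m^k_\perp$ is a deterministic linear combination of $\mathbf m^0_\perp$ and the vectors $\mathbf g^j_\perp,\boldsymbol\delta^j_\perp$ for $1\le j\le k$. These are pairwise orthogonal in $L^2$. If $T\mid j$, the reset keeps $\boldsymbol\delta^j$ out of the stored error, so its coefficient is $\beta_1(1-\beta_1)^{k-j}$.

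Put $n=\lfloor1/(4\beta_1T)\rfloor\ge1/(8\beta_1T)$. For $k\ge1/(4\beta_1)$, the last $nT$ indices in $\{1,\dots,k\}$ contain $n$ multiples $j$ of $T$. Each has $(1-\beta_1)^{2(k-j)}\ge1-2\beta_1nT\ge1/2$. By (13),

$$\mathbb E\|\mathbf m^k\|^2\ge\frac n2\,\beta_1^2\,dR\ge\frac{\beta_1dR}{16T}.\qquad∎$$
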